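# A Sharp Order-Independent Error Bound for Regularized Autocovariance Least-Squares in Strongly Observable Systems with Unknown Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under unknown inputs, autocovariance least-squares (ALS) does not determine the noise covariances, and different solutions report different errors for the same filter. Kong et al. asked what can be guaranteed when regularization selects one solution. We answer this for the steady-state error covariance. We consider linear Gaussian plants with $n$ states, $p$ outputs and $q<p$ unknown inputs. We assume full column rank feedthrough, no invariant zeros, $\operatorname{rank}[A\ B]=n$, and unstructured positive definite noise covariances. We prove that (i) one ALS solution reports state error covariances which, multiplied by $1+\min\{n,q(p-q)\}$, dominate the true ones in the limit of long records; (ii) when $n>(4q+2)(p-q)$, no rule improves on the factor $1+q(p-q)$ in the worst case, and using the whole output record does not remove the obstruction; (iii) when $B$ has full column rank, the best factor for the noise covariances themselves is $n+q+1$. If the plant has an invariant zero, even a stable one, no finite factor exists.

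## I. Introduction

Faults, attacks and unmodeled forces are often treated as unknown inputs with no statistical description. Hautus [1] characterized the systems whose state can be estimated despite such inputs, and unbiased minimum-variance filters for them are well developed (see, e.g., [2]). Such a filter also reports an error covariance, which is used in monitoring and planning. The report is computed from the process and measurement noise covariances $Q$ and $R$.

A standard way to obtain $Q$ and $R$ from data is ALS [3], [4]. However, Kong et al. [5] showed that under unknown inputs the joint ALS problem has no unique solution. Similar obstructions arise for single-step measurement differences [6]. The later method of [7] handles unknown inputs, but needs a parametrization for which its regression matrix has full rank. Both [5] and [6] suggest regularization and leave open which properties it can guarantee.

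We study the property that the reported error should not be much smaller than the true one. Existing overbounding methods start from prior bounds on the noise model [8], [9], or from known diagonal blocks of a covariance [10], [11]. Here the only information is the output record.

The closest earlier result comes from stochastic realization theory [12], [13]. If the process and measurement noises may be arbitrarily correlated, the models with a given output spectrum include one with greatest state covariance. We will see that an unknown input allows such correlation only in certain directions, and that a greatest model then need not exist.

Let $m=p-q$. For unstructured positive definite covariances, $\operatorname{rank}D=q$, no invariant zeros and $\operatorname{rank}[A\ B]=n$, we show the following.

1. Some ALS solution understates no state error variance by more than the factor $1+\min\{n,qm\}$, up to a vanishing sampling error (Theorem 1 and Corollary 1).
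2. For every $n>(4q+2)m$, there are plants on which every solution understates some variance by nearly $1+qm$. A corresponding bound holds for arbitrary functions of the outputs (Theorem 2 and Corollary 2).
3. If $\operatorname{rank}B=q$, the best factor for dominating $Q$ and $R$ themselves is $n+q+1$ (Theorem 3).

Thus, with one unknown input and two outputs, doubling a suitably chosen report suffices at every plant order. To our knowledge, these constants and the lower-bound construction are new. The classical tools behind the upper bounds are credited where they are used.

Section II states the problem, Section III proves the results, Section IV gives examples, and Section V concludes.

**Notation:** $\preceq$ is the semidefinite order. $M^{\mathrm T}$, $M^*$ and $M^\dagger$ are the transpose, conjugate transpose and pseudoinverse. $e_j$ is a coordinate vector, $\mathbf 1$ is a vector of ones, and $\delta_{\nu\mu}$ is the Kronecker symbol. Stable means Schur stable.

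## II. Preliminaries and Problem Statement

Consider the plant
$$x_{k+1}=Ax_k+Bd_k+w_k,\qquad y_k=Cx_k+Dd_k+v_k, \tag{1}$$
with $x_k\in\mathbf R^n$, $y_k\in\mathbf R^p$ and arbitrary $d_k\in\mathbf R^q$, where $1\le q<p$. The matrices $A,B,C,D$ are known. The noises are zero-mean, white and Gaussian, and are independent of each other and of $x_0$. Their covariances form the *pair* $\Xi=\operatorname{diag}(Q,R)$. No structure is imposed on $Q$ or $R$; this is the case $G=I_n$ of [5].

As in [5], let $\operatorname{rank}D=q$. After a change of output coordinates,
$$D=\begin{bmatrix}I_q\\0\end{bmatrix},\quad C=\begin{bmatrix}C_1\\C_2\end{bmatrix},\quad v_k=\begin{bmatrix}v_k^1\\v_k^2\end{bmatrix},\quad R=\begin{bmatrix}R_{11}&R_{12}\\R_{12}^{\mathrm T}&R_{22}\end{bmatrix}.$$
With $\tilde y_k=y_k-C\hat x_{k|k-1}$, the filters of [2], [5] are
$$\hat d_k=F\tilde y_k,\qquad \hat x_{k|k}=\hat x_{k|k-1}+L\tilde y_k,\qquad \hat x_{k+1|k}=A\hat x_{k|k}+B\hat d_k.$$
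Unbiasedness requires $F=[I_q\ F_2]$ and $L=[0\ L_2]$. Put
$$\bar A=A-BC_1,\qquad K=AL_2+BF_2,\qquad A_c=\bar A-KC_2 .$$
Such a filter is *admissible* if $A_c$ is stable.

Let $\tilde x_k=x_k-\hat x_{k|k-1}$, and let $z_k$ consist of the last $m$ entries of $\tilde y_k$. Then
$$\tilde x_{k+1}=\bar A\tilde x_k+w_k-Bv_k^1-Kz_k,\qquad z_k=C_2\tilde x_k+v_k^2. \tag{2}$$
Write $P(\Xi)$ for the steady-state covariance of $\tilde x_k$. The errors of $\hat x_{k|k}$ and $\hat d_k$ have covariances
$$P^f=(I-L_2C_2)P(I-L_2C_2)^{\mathrm T}+L_2R_{22}L_2^{\mathrm T},\qquad P^d=F(CPC^{\mathrm T}+R)F^{\mathrm T}. \tag{3}$$
For a fixed filter, all three are linear in $\Xi$ and preserve the order $\preceq$.

Fix an admissible filter and a window $N\ge n+1$. Let $\mathcal H(\Xi)$ collect the steady-state autocovariances $\mathrm E[z_{k+j}z_k^{\mathrm T}]$ for $0\le j<N$. Let $b$ collect their sample versions from $N_d$ observations. For a weight $\mathcal W\succ0$, the ALS problem is
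$$\min_{\Xi\succeq0}\ \|\mathcal H(\Xi)-b\|_{\mathcal W}^2. \tag{4}$$
The residual used in [5] is $L_2z_k$. We keep all of $z_k$, which is equivalent when $L_2$ has full column rank.

A *class* $\mathcal C$ is the set of all positive semidefinite pairs with a given value of $\mathcal H$. It is *regular* if it contains a positive definite pair. With exact autocovariances, the solution set of (4) is the class of the true pair. By a regularization we mean any rule that selects one solution.

**Assumption 1.** (a) The plant has no invariant zeros. Equivalently, $(\bar A,C_2)$ is observable. (b) $\operatorname{rank}[A\ B]=n$.

Part (a) is strong observability. Part (b) holds if $A$ is nonsingular or $(A,B)$ is reachable. Under Assumption 1, stabilizing gains $K$ exist, and each comes from an admissible filter.

**Definition 1.** A pair $\hat\Xi\in\mathcal C$ is *$\kappa$-conservative* if
$$P(\Xi)\preceq\kappa P(\hat\Xi)\quad\text{and}\quad P^f(\Xi)\preceq\kappa P^f(\hat\Xi)$$
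for every $\Xi\in\mathcal C$ and every admissible filter.

Since all filters are covered, the guarantee survives retuning the filter with $\hat\Xi$.

**Problem 1.** Determine the infimum $\kappa^*(n,p,q)$ of those $\kappa$ for which every regular class of every plant of these dimensions satisfying Assumption 1 has a $\kappa$-conservative member.

## III. Guarantees and Limits of Regularized ALS

We first describe the classes. We then construct a conservative solution and show that its factor cannot be improved.

### A. The set of ALS solutions

Put $\bar Q=Q+BR_{11}B^{\mathrm T}$ and $S=-BR_{12}$. The joint covariance of $w_k-Bv_k^1$ and $v_k^2$ satisfies
$$\begin{bmatrix}\bar Q&S\\S^{\mathrm T}&R_{22}\end{bmatrix}\succeq0,\qquad \operatorname{range}S\subseteq\operatorname{range}B. \tag{5}$$
Conversely, every triple $(\bar Q,S,R_{22})$ satisfying (5) comes from a positive semidefinite pair. Take $R_{12}=-B^\dagger S$, $R_{11}=R_{12}R_{22}^\dagger R_{12}^{\mathrm T}$ and $Q=\bar Q-SR_{22}^\dagger S^{\mathrm T}$.

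The next lemma adapts the usual parametrization of stochastic realizations [12], [13].

**Lemma 1.** *(i) Suppose that two pairs $\Xi,\Xi'$ and a symmetric matrix $\Delta$ satisfy*
$$\bar Q'=\bar Q+\Delta-\bar A\Delta\bar A^{\mathrm T},\quad S'=S-\bar A\Delta C_2^{\mathrm T},\quad R_{22}'=R_{22}-C_2\Delta C_2^{\mathrm T}. \tag{6}$$
*Then, for every admissible filter, they give $z_k$ the same autocovariances at all lags, and*
$$P(\Xi')=P(\Xi)+\Delta,\qquad P^f(\Xi')=P^f(\Xi)+\Delta-L_2C_2\Delta-\Delta C_2^{\mathrm T}L_2^{\mathrm T}. \tag{7}$$

*(ii) Under Assumption 1(a), any two members of a class satisfy (6) for some $\Delta$, and $\{P(\Xi):\Xi\in\mathcal C\}$ is compact and convex.*

**Proof.** Let $\Lambda=C_2PC_2^{\mathrm T}+R_{22}$ and $\Gamma=\bar APC_2^{\mathrm T}+S$. By (2),
$$P=\bar AP\bar A^{\mathrm T}+\bar Q-K\Gamma^{\mathrm T}-\Gamma K^{\mathrm T}+K\Lambda K^{\mathrm T}. \tag{8}$$
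After substituting $\Lambda$ and $\Gamma$, this is a Lyapunov equation with the stable matrix $A_c$, so its solution is unique. The autocovariance is $\Lambda$ at lag zero and $C_2A_c^{j-1}(\Gamma-K\Lambda)$ at lag $j\ge1$.

(i) By (6), $P+\Delta$ solves (8) for $\Xi'$, with the same $\Lambda$ and $\Gamma$. The formula for $P^f$ follows from (3).

(ii) The pair $(A_c,C_2)$ is observable and $N\ge n+1$, so $\mathcal H(\Xi)$ determines $\Lambda$ and $\Gamma$. Subtracting their definitions and (8) for the two pairs gives (6) with $\Delta=P(\Xi')-P(\Xi)$.

For fixed $\Xi$, the attainable $\Delta$ are therefore those for which the triple in (6) satisfies (5). They form a closed convex set. For boundedness, write any row vector as $a^{\mathrm T}=\sum_{j<n}\alpha_j^{\mathrm T}C_2A_c^j$. Then $\sum_{j<n}\alpha_j^{\mathrm T}z_{k+j}$ equals $a^{\mathrm T}\tilde x_k$ plus noise independent of $\tilde x_k$. Its variance is constant on $\mathcal C$ and bounds $a^{\mathrm T}Pa$. ∎

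In particular, under Assumption 1(a) the classes do not depend on the filter used in (4). This assumption cannot be weakened to strong detectability.

**Proposition 1.** *If an admissible filter exists but the plant has an invariant zero, then no class has a $\kappa$-conservative member for any finite $\kappa$.*

**Proof.** On the unobservable subspace of $(\bar A,C_2)$, $\bar A$ agrees with $A_c$ and is stable. Take $g\ne0$ in that subspace and put $\Delta=\sum_{j\ge0}\bar A^jg(\bar A^jg)^{\mathrm T}$. Adding $tgg^{\mathrm T}$ to $Q$ satisfies (6) with $t\Delta$, for every $t>0$. By (7), $P$ is unbounded on the class. ∎

The next lemma shows that a worst member exists once the cross-covariance $PC_2^{\mathrm T}=\mathrm E[\tilde x_kz_k^{\mathrm T}]$ is fixed. Its proof is the variational construction of extremal solutions due to Willems [14] and Faurre [12].

**Lemma 2.** *Under Assumption 1(a), let $\mathcal C_Z=\{\Xi\in\mathcal C:P(\Xi)C_2^{\mathrm T}=Z\}$ be nonempty, where $P$ refers to the filter used in (4). Then any maximizer $\hat\Xi$ of $\operatorname{tr}P$ on $\mathcal C_Z$ satisfies $P(\Xi)\preceq P(\hat\Xi)$ and $P^f(\Xi)\preceq P^f(\hat\Xi)$ for all $\Xi\in\mathcal C_Z$ and all admissible filters.*

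**Proof.** Fix a member of $\mathcal C_Z$ and put $Q_0=\bar Q-SR_{22}^\dagger S^{\mathrm T}\succeq0$. By (5) and (6), the members of $\mathcal C_Z$ give exactly those $\Delta$ with
$$\Delta C_2^{\mathrm T}=0,\qquad \bar A\Delta\bar A^{\mathrm T}\preceq Q_0+\Delta. \tag{9}$$
For such $\Delta$, both differences in (7) equal $\Delta$. It remains to show that (9) has a greatest solution.

Consider finitely supported sequences $(\xi_j)_{j\ge0}$ with $\xi_j-\bar A^{\mathrm T}\xi_{j+1}\in\operatorname{range}C_2^{\mathrm T}$. By observability, every $a\in\mathbf R^n$ starts such a sequence. Define
$$V(a)=\inf\Big\{\sum_{j\ge1}\xi_j^{\mathrm T}Q_0\xi_j:\ \xi_0=a\Big\}.$$
This is the infimum of a nonnegative quadratic form over the fibers of a linear map. Hence $V(a)=a^{\mathrm T}\Delta_+a$ for some $\Delta_+\succeq0$.

The function $V$ vanishes on $\operatorname{range}C_2^{\mathrm T}$. Prepending $\bar A^{\mathrm T}a$ to a sequence starting at $a$ gives $V(\bar A^{\mathrm T}a)\le a^{\mathrm T}Q_0a+V(a)$. Thus $\Delta_+$ solves (9).

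For any solution $\Delta$ and any such sequence,
$$\xi_j^{\mathrm T}\Delta\xi_j=\xi_{j+1}^{\mathrm T}\bar A\Delta\bar A^{\mathrm T}\xi_{j+1}\le\xi_{j+1}^{\mathrm T}(Q_0+\Delta)\xi_{j+1}.$$
Summing over $j$ and taking the infimum gives $\Delta\preceq\Delta_+$. ∎

### B. A suitable solution is conservative within the factor $1+qm$

We need a small refinement of the maximum-determinant argument of Kiefer and Wolfowitz [15].

**Lemma 3.** *Let $\mathcal K$ be a compact convex set of positive semidefinite $h\times h$ matrices containing a nonsingular one. Suppose that their quadratic forms agree on a subspace of codimension $c$. Then the member $\hat M$ of largest determinant satisfies $M\preceq(c+1)\hat M$ for all $M\in\mathcal K$.*

**Proof.** First-order optimality gives $\operatorname{tr}(\hat M^{-1}M)\le h$. The eigenvalues of $\hat M^{-1}M$ are nonnegative. By the Courant–Fischer theorem, at least $h-c$ of them are at least one. The largest is therefore at most $c+1$. ∎

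**Theorem 1.** *Under Assumption 1, every class has a $(1+qm)$-conservative member, and every regular class has an $(n+1)$-conservative member.*

**Proof.** Let $\mathcal Z=\{P(\Xi)C_2^{\mathrm T}:\Xi\in\mathcal C\}$, a compact convex set. By (5) and (6), the difference of two of its elements has all its columns in
$$\mathcal V=\{x:\bar Ax\in\operatorname{range}B\}.$$
Since $\operatorname{rank}[\bar A\ B]=\operatorname{rank}[A\ B]=n$, we have $\dim\mathcal V=\operatorname{rank}B\le q$. Hence $\mathcal Z$ has affine dimension $\ell\le qm$. Select $\hat\Xi$ in two steps.

1. Choose $Z_0,\dots,Z_\ell\in\mathcal Z$ spanning a simplex of largest $\ell$-dimensional volume, and let $\hat Z$ be their average.
2. Maximize $\operatorname{tr}P(\Xi)$ over $\Xi\in\mathcal C$ subject to $P(\Xi)C_2^{\mathrm T}=\hat Z$.

Let $\Xi_i\in\mathcal C_{Z_i}$. For any $\Xi\in\mathcal C$, write $P(\Xi)C_2^{\mathrm T}=\sum_i\lambda_iZ_i$ with $\sum_i\lambda_i=1$. Replacing $Z_i$ by this point multiplies the volume by $|\lambda_i|$, so $\lambda_i\le1$. Therefore
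$$\Xi'=\frac1{\ell+1}\Big(\Xi+\sum_{i=0}^{\ell}(1-\lambda_i)\Xi_i\Big)$$
is a convex combination of members of $\mathcal C$. It lies in $\mathcal C_{\hat Z}$ and satisfies $\Xi\preceq(\ell+1)\Xi'$. By monotonicity and Lemma 2,
$$P(\Xi)\preceq(\ell+1)P(\Xi')\preceq(\ell+1)P(\hat\Xi)$$
for every admissible filter, and likewise for $P^f$.

For the second claim, take a positive definite member of $\mathcal C$. Let $K_*$ be its steady-state Kalman predictor gain for (2). This gain is stabilizing and minimizes $P$ for that member [16]. Let $P_*$ denote the map $P$ with $K=K_*$. By (7), for each admissible filter the difference $P-P_*$ is constant on $\mathcal C$, and so it is positive semidefinite throughout $\mathcal C$.

The matrices $\operatorname{diag}(P_*(\Xi),R_{22})$, $\Xi\in\mathcal C$, form a compact convex set with a nonsingular member. Because $\Lambda$ is constant, they agree on the subspace $\{(C_2^{\mathrm T}u,u):u\in\mathbf R^m\}$, of codimension $n$. Lemma 3 gives a member that dominates both $P_*$ and $R_{22}$ within the factor $n+1$. Adding $P-P_*$ and using (3) completes the proof. ∎

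**Remark 1.** Step 1 is a simplex version of the Minkowski–Radon centroid bound. It can be approximated by the exchange procedure for barycentric spanners [17]. Replace a vertex whenever some $\lambda_i$ can exceed $1+\theta$, which is tested by a semidefinite program. Each exchange multiplies the volume by more than $1+\theta$, so the procedure stops. The same proof then gives the factor $(1+\theta)(\ell+1)$. Step 2 is also a semidefinite program. With no unknown input and $A$ nonsingular, $\ell=0$ and the factor is one.

**Corollary 1.** *Let Assumption 1 hold, let the true pair satisfy $\Xi\succ0$, and put $\kappa=1+\min\{n,qm\}$. There are random numbers $\epsilon_{N_d}$, unaffected by the input, with $\epsilon_{N_d}\to0$ almost surely and $\epsilon_{N_d}=O_p(N_d^{-1/2})$, such that the following holds. If $\epsilon_{N_d}<1$, the solutions of (4) form a regular class, and its $\kappa$-conservative member $\hat\Xi$ from Theorem 1 satisfies*
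$$P(\Xi)\preceq\frac{\kappa}{1-\epsilon_{N_d}}P(\hat\Xi),\qquad P^f(\Xi)\preceq\frac{\kappa}{1-\epsilon_{N_d}}P^f(\hat\Xi)$$
*for every admissible filter.*

**Proof.** Put $\Xi'=\Xi+\mathcal H^\dagger(b-\mathcal H(\Xi))$, using the $\mathcal W$-weighted pseudoinverse on symmetric pairs. This pair minimizes (4) without the sign constraint. Set $\epsilon_{N_d}=\|\Xi^{-1/2}(\Xi'-\Xi)\Xi^{-1/2}\|_2$. The convergence claims hold because $b$ consists of sample autocovariances of the stable Gaussian system (2), in which $d_k$ does not appear.

If $\epsilon_{N_d}<1$, then $\Xi'\succeq(1-\epsilon_{N_d})\Xi\succ0$, so the solution set of (4) is the class of $\Xi'$. Apply Theorem 1 to that class and use monotonicity. ∎

### C. The factor $1+qm$ cannot be improved

The idea is to let $R_{12}$ range over a simplex with $1+qm$ vertices. We build the plant so that each barycentric coordinate controls the error variance in its own narrow frequency band. The data then bound the sum of these variances but do not reveal which one is large.

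Let $\mathcal I=\{0\}\cup\{(i,j):1\le i\le q,\ 1\le j\le m\}$. In $\mathbf R^{q\times m}$, put $X_0=0$ and $X_{ij}=e_ie_j^{\mathrm T}$.

**Lemma 4.** *Let $n>(4q+2)m$ and $\epsilon>0$. There exist an observable pair $(A,C_2)$ of order $n$, with $A$ stable and nonsingular, a matrix $U\in\mathbf R^{n\times q}$ with $C_2U=0$, symmetric matrices $\Pi_\nu$ and vectors $a_\nu$, $\nu\in\mathcal I$, such that:*

*(a) $\Pi_\nu-A\Pi_\nu A^{\mathrm T}\succ0$ and $(\Pi_\nu-\Pi_0)C_2^{\mathrm T}=UX_\nu$;*

*(b) $a_\nu^{\mathrm T}\Pi_\nu a_\nu\ge1-\epsilon$;*

*(c) $\sum_\nu a_\nu^{\mathrm T}\Pi a_\nu\le1$ whenever $\Pi-A\Pi A^{\mathrm T}\succeq0$ and $(\Pi-\Pi_0)C_2^{\mathrm T}=UX$ for some $X$.*

**Proof.** Integrals are taken over the unit circle with normalized measure. Put $h=2q+1$.

*Step 1: a family of spectra.* Let $s_0=1$ and $u_0=\mathbf 1\in\mathbf R^m$. Choose distinct points $s_{ij}$ on the open upper half of the circle, and let $u_{ij}=e_j$. There are real vector polynomials $f_\nu$ of degree at most $h$ with
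$$f_\nu(0)=0,\qquad u_\mu^{\mathrm T}f_\nu(s_\mu)=\delta_{\mu\nu}.$$
Indeed, it suffices to interpolate the $j$th component at the $2q+2$ points $0$, $1$, $s_{ij}$, $\bar s_{ij}$, with the value $\delta_{0\nu}/m$ at $1$.

Let $T(s)$ be the $m\times q$ polynomial matrix whose $i$th column is $\frac12(\sum_jf_{ij}-f_0)$. Then
$$T(0)=0,\qquad u_{ij}^{\mathrm T}T(s_{ij})=\tfrac12e_i^{\mathrm T},\qquad u_0^{\mathrm T}T(1)=-\tfrac12\mathbf 1^{\mathrm T}.$$
Let $J(s)$ be diagonal with $j$th entry $\prod_i(s-s_{ij})(s-\bar s_{ij})/|1-s_{ij}|^2$, so that $J(1)=I$. On the circle, define
$$\Omega(s)=J(s)\Big(|1-s|^2I+I-\tfrac1m\mathbf 1\mathbf 1^{\mathrm T}\Big)J(s)^*\succeq0.$$
This matrix is singular only at the points $s_\nu$ and $\bar s_\nu$, where its kernel is spanned by $u_\nu$. For $\theta,t>0$, put
$$\Phi_X=t\Omega+\theta I+f_0f_0^*+TX+(TX)^*.$$
The interpolation conditions give
$$u_\nu^{\mathrm T}\Phi_{X_\mu}(s_\nu)u_\nu=\delta_{\nu\mu}+\theta\|u_\nu\|^2. \tag{10}$$
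Thus the quadratic form of $\Phi_{X_\mu}-f_\mu f_\mu^*$ equals $\theta$ on every unit null vector of $\Omega(s)$. By compactness of the circle and the unit sphere, for each $\theta$ we can fix $t$ so large that $\Phi_{X_\mu}-f_\mu f_\mu^*\succ0$ on the circle for all $\mu$.

The matrix Fejér–Riesz theorem [18] states that a positive semidefinite trigonometric matrix polynomial of degree at most $h$ equals $WW^*$ for a matrix polynomial $W$ of degree at most $h$. Hence
$$\Phi_{X_\mu}=f_\mu f_\mu^*+W_\mu W_\mu^*. \tag{11}$$
Since $\Phi_{X_\mu}$ and $f_\mu$ have real coefficients, we may replace $W_\mu=W'+\mathrm iW''$ by the real polynomial $[W'\ W'']$.

*Step 2: a state space.* For $0<r<1$, put $\chi_0=1-rs$ and $\chi_{ij}=(1-rs_{ij}s)(1-r\bar s_{ij}s)$. Define the all-pass functions
$$\beta_\nu(s)=s^{\deg\chi_\nu}\chi_\nu(1/s)/\chi_\nu(s).$$
Let $\mathcal M$ be the real span of the $\mathbf R^m$-valued polynomials of degree at most $h$ and the functions $s^lf_\nu/\chi_\nu$, $0\le l<\deg\chi_\nu$. It contains each $f_\nu\beta_\nu$, and
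$$\dim\mathcal M\le m(2q+2)+2qm+1\le n.$$
Let $(A_0g)(s)=(g(s)-g(0))/s$. For scalar $\phi$ we have $A_0(f\phi)=fA_0\phi+\phi(0)A_0f$, which shows that $\mathcal M$ is $A_0$-invariant. Adjoin $s^{h+1}e_1,s^{h+2}e_1,\dots$ in order until $\dim\mathcal M=n$. This preserves invariance.

Identify $\mathcal M$ with $\mathbf R^n$ through a basis that is orthonormal in $L^2$ of the circle. Put $C_2g=g(0)$. Then $C_2A_0^jg$ is the $j$th Taylor coefficient of $g$. Consequently $(A_0,C_2)$ is observable and $A_0$ is stable. Let the columns of $U$ be those of $T$, viewed in $\mathcal M$. Then $C_2U=0$.

Suppose that $\Pi-A_0\Pi A_0^{\mathrm T}=\sum_lg_lg_l^{\mathrm T}$, so that $\Pi=\sum_l\sum_{j\ge0}A_0^jg_l(A_0^jg_l)^{\mathrm T}$. Define $\Phi^\Pi(s)=\sum_lg_l(s)g_l(s)^*$. For $k\ge0$, its $k$th Fourier coefficient is $C_2A_0^k\Pi C_2^{\mathrm T}$. Since $T(0)=0$, the corresponding coefficient of $TX+(TX)^*$ is $C_2A_0^kUX$. Both functions are Hermitian, so observability gives, for any two such matrices $\Pi,\Pi'$,
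$$(\Pi-\Pi')C_2^{\mathrm T}=UX\iff\Phi^\Pi-\Phi^{\Pi'}=TX+(TX)^*. \tag{12}$$

Define $\Pi_\nu$ by taking as the $g_l$ the function $f_\nu\beta_\nu$, the columns of $W_\nu$, and the basis of $\mathcal M$ scaled by $\sqrt\eta$, where $\eta>0$. Since $|\beta_\nu|=1$, (11) gives $\Phi^{\Pi_\nu}=\Phi_{X_\nu}+\eta\Theta$, with $\Theta$ independent of $\nu$ and $\eta$. By (12), property (a) holds for $A_0$.

*Step 3: the test directions.* Let $\psi_\nu$ be the positive multiple of $1/\chi_\nu$ with $\int|\psi_\nu|^2=1$. Define $a_\nu$ by
$$a_\nu^{\mathrm T}g=\int\bar\psi_\nu\,u_\nu^{\mathrm T}g,\qquad g\in\mathcal M.$$
Then $a_\nu^{\mathrm T}A_0^jg$ is the $j$th Fourier coefficient of $\bar\psi_\nu u_\nu^{\mathrm T}g$. Suppose that $\Pi$ satisfies the hypotheses of (c) for $A_0$. Bessel's inequality and (12) give
$$a_\nu^{\mathrm T}\Pi a_\nu\le\int|\psi_\nu|^2\,u_\nu^{\mathrm T}(\Phi_X+\eta\Theta)u_\nu=:\varphi_\nu(X), \tag{13}$$
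and $\varphi_\nu$ is affine in $X$.

On the circle, $\bar\psi_\nu\beta_\nu=s^{\deg\chi_\nu}\psi_\nu$. For $g=f_\nu\beta_\nu$, the function $\bar\psi_\nu u_\nu^{\mathrm T}g$ therefore has no negative Fourier coefficients. Parseval's identity gives
$$a_\nu^{\mathrm T}\Pi_\nu a_\nu\ge\int|\psi_\nu|^2\,|u_\nu^{\mathrm T}f_\nu|^2. \tag{14}$$

As $r\to1$, the integral of $|\chi_\nu|^{-2}$ diverges, while this function stays bounded away from the points $s_\nu,\bar s_\nu$. The density $|\psi_\nu|^2$ thus concentrates at these points. Choose $\theta$ small, then $t$ as in Step 1, then $r$ near one, and finally $\eta$ small. The right side of (14) is then arbitrarily close to one. By (10), the matrix $[\varphi_\nu(X_\mu)]$ is arbitrarily close to the identity.

Hence there are weights $c_\nu$, arbitrarily close to one, with $\sum_\nu c_\nu\varphi_\nu(X_\mu)=1$ for all $\mu$. The $X_\mu$ affinely span $\mathbf R^{q\times m}$, so $\sum_\nu c_\nu\varphi_\nu\equiv1$. Replace $a_\nu$ by $\sqrt{c_\nu}\,a_\nu$. Then (14) gives (b), and (13) gives (c) for $A_0$.

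*Step 4: nonsingularity.* Choose $\tau\in(0,1)$ such that $-\tau$ is not an eigenvalue of $A_0$, and put $A=(A_0+\tau I)(I+\tau A_0)^{-1}$. This matrix is stable and nonsingular. It has the same invariant subspaces as $A_0$, so $(A,C_2)$ is observable. Finally,
$$(I+\tau A_0)(\Pi-A\Pi A^{\mathrm T})(I+\tau A_0)^{\mathrm T}=(1-\tau^2)(\Pi-A_0\Pi A_0^{\mathrm T}),$$
so (a) and (c) carry over to $A$. ∎

**Theorem 2.** *Let $n>(4q+2)m$ and $\epsilon>0$. There exist a stable plant satisfying Assumption 1, positive definite pairs $\Xi_\nu$ in one class $\mathcal C$, and vectors $a_\nu$, $\nu\in\mathcal I$, with the following properties.*

*(i) For every admissible filter, $a_\nu^{\mathrm T}P(\Xi_\nu)a_\nu\ge1-\epsilon$, and the same holds for $P^f$.*

*(ii) The filter with $F_2=0$ and $L=0$ is admissible and satisfies $\sum_\nu a_\nu^{\mathrm T}P(\Xi)a_\nu\le1$ for every $\Xi\in\mathcal C$. The same holds for $P^f$, and therefore also for a filter that is optimal for $\Xi$.*

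*(iii) For every $N_d$ and every positive semidefinite matrix statistic $\hat P(y_0,\dots,y_{N_d})$, there are an index $\nu$, an initial state and a deterministic input such that, under $\Xi_\nu$,*
$$\mathrm E\left[\frac{a_\nu^{\mathrm T}\hat Pa_\nu}{\max\{1,\sum_\mu a_\mu^{\mathrm T}\hat Pa_\mu\}}\right]\le\frac1{1+qm}+\epsilon.$$

**Proof.** Apply Lemma 4 with $\epsilon/2$, and set $B=AU$ and $C_1=0$. Then $\bar A=A$ and Assumption 1 holds. Define $\Xi_\nu$ by
$$Q=\Pi_\nu-A\Pi_\nu A^{\mathrm T}-\frac2\rho BB^{\mathrm T},\qquad R=\begin{bmatrix}2\rho^{-1}I_q&X_\nu\\X_\nu^{\mathrm T}&\rho I_m\end{bmatrix}.$$
These matrices are positive definite for large $\rho$, since $\|X_\nu\|_2\le1$. With $\Delta=\Pi_\nu-\Pi_0$, we have $A\Delta C_2^{\mathrm T}=BX_\nu$ and $C_2\Delta C_2^{\mathrm T}=0$. Thus (6) holds, and the pairs lie in one class.

We prove (ii) first, and call its filter the reference filter. It has $K=0$, $P^f=P$ and $P(\Xi_\nu)=\Pi_\nu$. For any $\Xi\in\mathcal C$, the matrix $\Pi=P(\Xi)$ satisfies $\Pi-A\Pi A^{\mathrm T}=\bar Q\succeq0$. By (6), $A(\Pi-\Pi_0)C_2^{\mathrm T}=AUR_{12}$. Cancel $A$ and apply Lemma 4(c).

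For (i), let $\tilde x_k$ and $z_k$ belong to the reference filter. Any other admissible filter has prediction error $\tilde x_k-\zeta_k$, where $\zeta_{k+1}=A_c\zeta_k+Kz_k$. In steady state, both of its errors in direction $a_\nu$ therefore have the form
$$a_\nu^{\mathrm T}\tilde x_k-\sum_{j\ge0}\gamma_j^{\mathrm T}z_{k-j},\qquad \|\gamma\|^2=\sum_j\|\gamma_j\|^2<\infty.$$
Under $\Xi_\nu$, the matrices $\bar Q$ and $S$ do not depend on $\rho$. Hence the covariances $\mathrm E[\tilde x_kz_{k-j}^{\mathrm T}]$ do not depend on $\rho$ and decay geometrically. The same is true of the autocovariances of $z_k$, apart from the term $\rho I$ at lag zero. So there is a constant $c$, independent of $\rho$ and of the filter, such that for $\rho>c$ the error variance is at least
$$a_\nu^{\mathrm T}\Pi_\nu a_\nu-2c\|\gamma\|+(\rho-c)\|\gamma\|^2\ \ge\ 1-\frac\epsilon2-\frac{c^2}{\rho-c}.$$
Taking $\rho$ large proves (i).

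For (iii), under $\Xi_\nu$ draw $x_0\sim\mathcal N(0,\Pi_\nu)$ and $d_k\sim\mathcal N(0,\sigma^2I)$, independently of each other and of the noises. Run the reference filter from $\hat x_{0|-1}=0$. Then $z$ is stationary Gaussian, and by Lemma 1 its law does not depend on $\nu$.

The first $q$ outputs equal $d+v^1$, so the record is a fixed function of $(d+v^1,z)$. Condition on $x_0$ and the noises, and let $\sigma\to\infty$. Shifting $\mathcal N(0,\sigma^2I)$ by a fixed vector changes it by a vanishing amount in total variation. By dominated convergence, for large $\sigma$ the law of $(d+v^1,z)$ on the record is within $\epsilon$ of the law of $(d,z)$. The latter is the same for all $\nu$.

The $1+qm$ ratios in (iii) are nonnegative and sum to at most one. Under the common law, one of them has mean at most $1/(1+qm)$. Under the corresponding $\Xi_\nu$, its mean is at most $\epsilon$ larger. Some realization of $(x_0,d)$ satisfies the same bound. ∎

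Part (iii) covers methods other than ALS. Suppose that a method keeps $\sum_\mu a_\mu^{\mathrm T}\hat Pa_\mu\le1$, as every model consistent with the autocovariances does. Then its expected report in some direction is at most about $1/(1+qm)$, while the true variance is at least $1-\epsilon$. It can avoid this only by inflating its report beyond all such models.

**Corollary 2.** *If $n>(4q+2)(p-q)$, then*
$$\kappa^*(n,p,q)=1+q(p-q).$$
*For all $n\ge1$ and $1\le q<p$,*
$$\tfrac1{12}\big(1+\min\{n,qm\}\big)\le\kappa^*(n,p,q)\le1+\min\{n,qm\}.$$

**Proof.** The upper bounds are Theorem 1. In the class of Theorem 2, every $\hat\Xi$ has $a_\nu^{\mathrm T}P(\hat\Xi)a_\nu\le1/(1+qm)$ for the reference filter and some $\nu$. Its factor is therefore at least $(1-\epsilon)(1+qm)$.

For general $n$, let $\ell=\min\{qm,\lfloor(n-1)/6\rfloor\}$. If $\ell=0$, the bound follows from $\kappa^*\ge1$. Otherwise put $q'=\min\{q,\ell\}$ and $m'=\lfloor\ell/q'\rfloor\le m$. Then $\ell/2\le q'm'\le\ell$ and $n>(4q'+2)m'$.

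Apply Lemma 4 with $(q',m')$, and pad $U$, $C_2$ and the $X_\nu$ with zeros. Properties (a)–(c) persist, so the proof of Theorem 2 gives $\kappa^*\ge1+\ell/2$. Since $\lfloor(n-1)/6\rfloor\ge(n-6)/6$, the stated bound follows. ∎

### D. The noise covariances themselves require the factor $n+q+1$

The input estimation error also has an order-independent bound, but $Q$ and $R$ do not.

**Theorem 3.** *Let Assumption 1 hold, let $\operatorname{rank}B=q$, and let $\mathcal C$ be regular.*

*(i) One member of $\mathcal C$ dominates $P$, $P^f$ and $P^d$ over $\mathcal C$, for all admissible filters, within the factor $qm+2q+2$.*

*(ii) The maximizer $\hat\Xi$ of $\log\det Q+\log\det R$ on $\mathcal C$ satisfies $\Xi\preceq(n+q+1)\hat\Xi$ for all $\Xi\in\mathcal C$.*

*(iii) For all $1\le q\le n$ and $p>q$, there are such a plant and class in which no member achieves a smaller factor in (ii).*

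**Proof.** By Lemma 1, $\bar Q$ and $R_{22}$ are bounded on $\mathcal C$. Since $B$ is injective, $\mathcal C$ is compact.

(i) By (6), the quadratic forms $R$ agree on $\{(0,u):C_2^{\mathrm T}u\perp\mathcal V\}$, whose codimension is at most $2q$. Lemma 3 gives a member that dominates $R$ within the factor $2q+1$. Average it with the $(1+qm)$-conservative member, using weights proportional to $2q+1$ and $1+qm$. The average dominates both $P$ and $R$ within the sum of these factors. Now use (3).

(ii) The solutions $(\xi,u)$ of $\xi=\bar A^{\mathrm T}\xi+C_2^{\mathrm T}u$ form a space of dimension at least $m$. At the vector $(\xi,-B^{\mathrm T}\xi,u)$, (6) shows that the forms of two members differ by
$$\xi^{\mathrm T}\Delta\xi-(\bar A^{\mathrm T}\xi+C_2^{\mathrm T}u)^{\mathrm T}\Delta(\bar A^{\mathrm T}\xi+C_2^{\mathrm T}u)=0.$$
Apply Lemma 3 with $c\le n+q$.

(iii) Let $A$ be the upper shift matrix, and let $B$ consist of the last $q$ columns of $I_n$. Let $C_1=0$, and let $C_2$ have first row $e_1^{\mathrm T}$ and other rows zero. Assumption 1 holds. With $K=0$, the first entry of $z_k$ has variance
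$$\operatorname{tr}Q+\operatorname{tr}R_{11}+(R_{22})_{11},$$
which is the sum of the first $n+q+1$ diagonal entries of $\Xi$.

Consider the diagonal pairs in which these entries sum to one and the remaining diagonal entries equal one. They all make $z_k$ white with covariance $I_m$, so they lie in one regular class. In any member of that class, one of the first $n+q+1$ diagonal entries is at most $1/(n+q+1)$. Another member has that entry equal to one. ∎

## IV. Examples

All three examples have $p=2$, $q=1$ and $D=[1\ 0]^{\mathrm T}$.

*The plant of [5].* Here
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}1&2\\1&1\end{bmatrix},\quad \bar A=\begin{bmatrix}1&1\\-1&-1\end{bmatrix}.$$
The vector $g=[1\ {-1}]^{\mathrm T}$ satisfies $\bar Ag=0$ and $C_2g=0$. The plant is strongly detectable but has a zero at the origin. By Proposition 1, no regularization gives a finite factor.

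*Norm penalties.* Let $n=1$, $A=0$, $B=1$, $C_1=0$ and $C_2=0.1$. Take $K=0$, and suppose that $z_k$ is white with unit variance. The class is given by $R_{12}=0$ and $0.01P+R_{22}=1$, where $P=Q+R_{11}$. Thus $P$ can be anywhere in $[0,100]$. The solution of least Frobenius norm reports $P\approx0.02$, and the solution of least $\operatorname{tr}\Xi$ reports $P=0$. The two-step rule of Theorem 1 reports $P=50$, which understates no possible value by more than a factor of two.

*The factor two is nearly forced at order two.* Let $A=\operatorname{diag}(a,-a)$ with $a^2=0.99$. Let $B=[1\ 1]^{\mathrm T}$, $C_1=0$, $C_2=[1\ 1]$ and $K=0$. Put $\Pi_\pm=\operatorname{diag}(0.5\pm0.49,\ 0.5\mp0.49)$ and
$$R_{11}=5\cdot10^{-5},\quad R_{12}=\pm0.49a,\quad R_{22}=10^6,\quad Q=0.01\,\Pi_\pm-R_{11}BB^{\mathrm T}.$$
These two positive definite pairs satisfy (6) and have $P=\Pi_\pm$.

Every member of their class has $\operatorname{tr}P+2P_{12}=1$, because $C_2A^{-1}B=0$. The condition $P-APA^{\mathrm T}\succeq0$ gives $2|P_{12}|\le\operatorname{tr}P/199$. Hence $\operatorname{tr}P\le199/198$. Every solution therefore reports at most $199/396$ for a state whose true error variance may be $0.99$. The ratio exceeds $1.97$.

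## V. Conclusions

We have studied plants with full column rank feedthrough, no invariant zeros, $\operatorname{rank}[A\ B]=n$ and unstructured positive definite noise covariances. For these plants, the non-uniqueness found in [5] does not prevent a guaranteed bound on the filter error. The best inflation factor valid for all plant orders is exactly $1+q(p-q)$, although the factor needed for $Q$ and $R$ grows with the order.

The guarantee is one-sided. It limits understatement of the error, and it does not assert that the retuned filter is nearly optimal. For $n\le(4q+2)(p-q)$, we have determined $\kappa^*$ only within a factor of twelve. The sharp constant for the input error, and the case of rank-deficient feedthrough, remain open.
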